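# A Short Proof of Quartic Convergence for the Tapia–Zhang Method near a Nondegenerate Vertex

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tapia and Zhang proved that their vertex-locating iteration, when started close enough to a nondegenerate optimal vertex $x^*$ of a linear program, converges Q-cubically to $\operatorname{sign}(x^*)$. We derive their theorem from an exact formula for the error, which comes from the trace of a projection. The proof is self-contained and uses no derivatives. Under the same hypotheses, it shows that the convergence is Q-quartic.

**Keywords:** Linear programming, nondegenerate vertex, leverage scores, Q-quartic convergence.

## 1 Introduction

An interior point method for the linear program

$$
\text{minimize } c^Tx \quad\text{subject to}\quad Ax=b,\ \ x\ge 0, \tag{1}
$$

where $A\in\mathbf R^{m\times n}$ has rank $m<n$, normally stops near an optimal solution without reaching it. If that solution is a nondegenerate vertex $x^*$, then the 0–1 vector $\operatorname{sign}(x^*)$ determines $x^*$ through one square linear system. Here $\operatorname{sign}(0)=0$. Tapia and Zhang [1, Theorem 3.1] gave an iteration that converges Q-cubically to this vector from every point close enough to $x^*$.

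We give a shorter and more elementary proof of their theorem. After the first step, each iterate has entries in $[0,1]$ that sum to $m$. The total error in the basic coordinates therefore equals the total error in the nonbasic coordinates, and only the latter needs to be estimated. By the definition of the iteration, each nonbasic coordinate is a locally bounded multiple of the fourth power of its previous value. This gives order four, and hence order three.

For a later remark we record the dual of (1):

$$
\text{maximize } b^Ty \quad\text{subject to}\quad A^Ty+z=c,\ \ z\ge 0. \tag{2}
$$

Throughout, $a_j$ is the $j$-th column of $A$ and $\|\cdot\|$ is the $\ell_1$ norm. Any other norm changes only the constants in the convergence estimates.

Section 2 reviews earlier work and states the algorithm. Section 3 contains the proof, followed by remarks on stopping, sharpness and the dual variant. Section 4 works out an example, and Section 5 concludes.

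## 2 The Algorithm

Tapia and Zhang [2] used the diagonal of a scaled projection matrix to identify an optimal basis. In [1] they iterated this construction, crediting Ye and Todd [3] with an earlier observation that the diagonal is informative. The convergence proof in [1] is the only one we know of. It takes three results from [2]: the limit of the diagonal, the vanishing of its Jacobian at the limit point, and a formula for the Hessians of its entries. It then applies Taylor's theorem with a third-order remainder and ends with an induction. We keep only the induction.

The diagonal entries of an orthogonal projection are also known as leverage scores. It is classical that they lie in $[0,1]$ and sum to the rank; see Hoaglin and Welsch [4] or Cohen et al. [5, Section 3.3]. The first fact is also noted in [1], and we reprove both below. The closest estimate to ours that we know is due to Holodnak, Ipsen and Wentworth [6, Theorem 2.2]. It implies that a score equal to 0 or 1 moves by at most the squared sine of the largest principal angle between the original and perturbed subspaces. Combined with a bound on that angle, it would give another route to order four. Our argument needs neither ingredient.

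For $d\in\mathbf R^n$ and $D=\operatorname{diag}(d)$, define

$$
P(d)=D^2A^T(AD^4A^T)^+AD^2,\qquad u_i(d)=P_{ii}(d),\quad i=1,\dots,n, \tag{3}
$$

where $+$ denotes the Moore–Penrose inverse.

**Algorithm 1 (Tapia and Zhang).** *Choose $x\in\mathbf R^n$ and $\varepsilon\ge0$. Starting from $p^0=x$, form*

$$
p^k=u(p^{k-1}),\qquad k=1,2,\dots,
$$

*and stop once each entry of $p^k$ is at most $\varepsilon$ or at least $1-\varepsilon$.*

As in [1], the convergence theorem concerns $\varepsilon=0$. We regard the recursion as continuing for all $k$, and return to the stopping test after the proof.

## 3 The Quartic Convergence

Fix a nondegenerate vertex $x^*$ of (1), and put

$$
B=\{i:x_i^*>0\},\qquad N=\{j:x_j^*=0\},\qquad p^*=\operatorname{sign}(x^*).
$$

Nondegeneracy means that $|B|=m$ and that the matrix $A_B$ with columns $a_i$, $i\in B$, is nonsingular. Both $x^*$ and $p^*$ vanish on $N$, and both lie in the open set

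$$
\Omega=\{d\in\mathbf R^n: d_i\ne0\text{ for all } i\in B\}.
$$

**Lemma 3.1** *For $d\in\Omega$, the matrix $AD^4A^T$ is positive definite, and*

$$
\|u(d)-p^*\|=2\sum_{j\in N}u_j(d)=2\sum_{j\in N}d_j^4\,g_j(d),
\qquad\text{where } g_j(d)=a_j^T(AD^4A^T)^{-1}a_j. \tag{4}
$$

**Proof:** The $m$ columns $d_i^2a_i$, $i\in B$, of $AD^2$ are independent, so $AD^4A^T=(AD^2)(AD^2)^T$ is positive definite. Write $P=P(d)$ and $u=u(d)$. By (3), $P=P^T=P^2$. Thus $u_i=\sum_\ell P_{i\ell}^2\ge u_i^2$, which gives $0\le u_i\le1$. Also

$$
\sum_{i=1}^n u_i=\operatorname{tr}P=\operatorname{tr}\big[(AD^4A^T)^{-1}AD^4A^T\big]=m=|B|.
$$

Therefore

$$
\|u-p^*\|=\sum_{i\in B}(1-u_i)+\sum_{j\in N}u_j=2\sum_{j\in N}u_j .
$$

Finally, $u_j=d_j^4g_j(d)$ by (3). $\square$

**Corollary 3.1** *There are $r\in(0,1)$ and $C>0$ such that, for $v\in\{x^*,p^*\}$ and $\|d-v\|\le r$,*

$$
\|u(d)-p^*\|\le C\|d-v\|^4. \tag{5}
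$$

**Proof:** Choose $r\in(0,1)$ so that the closed balls of radius $r$ about $x^*$ and $p^*$ lie in $\Omega$. The functions $2g_j$ are continuous on $\Omega$, so they have a common upper bound $C>0$ on these two balls. Since $v$ vanishes on $N$, (4) gives

$$
\|u(d)-p^*\|\le C\sum_{j\in N}(d_j-v_j)^4\le C\|d-v\|^4. \qquad\square
$$

**Theorem 3.1** *Let $x^*$ be a nondegenerate vertex of (1), optimal or not, and let $p^*=\operatorname{sign}(x^*)$. There are $\delta,C>0$ such that, for every $x\in\mathbf R^n$ with $\|x-x^*\|\le\delta$, the iterates of Algorithm 1 with $\varepsilon=0$ converge to $p^*$ and satisfy*

$$
\|p^1-p^*\|\le C\|x-x^*\|^4,\qquad
\|p^{k+1}-p^*\|\le C\|p^k-p^*\|^4\quad(k\ge1). \tag{6}
$$

*The convergence is thus Q-quartic, and in particular Q-cubic.*

**Proof:** Take $r$ and $C$ from Corollary 3.1, and choose $\delta\in(0,r]$ with $C\delta^3\le\frac12$. Put $e_0=\|x-x^*\|$ and $e_k=\|p^k-p^*\|$ for $k\ge1$. If $e_k\le\delta$, then (5), with $v=x^*$ for $k=0$ and $v=p^*$ otherwise, gives

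$$
e_{k+1}\le Ce_k^4\le e_k/2 .
$$

By induction this holds for every $k$, which proves (6) and $e_k\to0$. Since $e_k<1$, we also have $e_{k+1}\le Ce_k^3$. $\square$

The theorem of [1] is now proved. The following three remarks use the same notation and are not needed for it.

**Stopping.** For $k\ge1$ we have $e_k<\frac12$, so $p_i^k>\frac12$ on $B$ and $p_j^k<\frac12$ on $N$. With $0<\varepsilon<\frac12$, the algorithm therefore stops after finitely many steps and identifies $B$ correctly. With $\varepsilon=0$ it can stop only at $p^*$, which is a fixed point of $u$ by (4).

**Sharpness.** Unless $p^1=p^*$, the order in Theorem 3.1 is exactly four. The functions $g_j$ with $a_j\neq0$ are positive and continuous, so they have a common lower bound $\mu>0$ on the closed ball of radius $r$ about $p^*$. Let $k\ge1$ and $e_k>0$. By (4) at $d=p^{k-1}$, some $j\in N$ has $p_j^k\ge e_k/(2n)$. This forces $a_j\ne0$, by (3). Now (4) at $d=p^k$ gives

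$$
e_{k+1}\ge 2\mu\,(2n)^{-4}e_k^4>0 .
$$

**The dual variant.** Tapia and Zhang also propose the start $p_i^0=1/z_i$, where $z$ approximates an optimal slack vector $z^*$ of (2), and they note a rate that is at least Q-quadratic. Assume that $z^*$ is zero on $B$ and positive on $N$, and that $z>0$ is close enough to $z^*$. Then this variant is also Q-quartic.

To see this, write $a_j=\sum_{i\in B}M_{ij}a_i$ for $j\in N$, and let $D_B=\operatorname{diag}(d_i)_{i\in B}$. For $d\in\Omega$ we have $AD^4A^T\succeq A_BD_B^4A_B^T\succ0$. Inversion reverses this order, so $g_j(d)\le\sum_{i\in B}M_{ij}^2d_i^{-4}$. By (4),

$$
\|p^1-p^*\|\le2\sum_{i\in B}\sum_{j\in N}M_{ij}^2\,(z_i/z_j)^4=O(\|z-z^*\|^4).
$$

Hence $e_1\le\delta$ for $z$ near $z^*$, and the induction in Theorem 3.1 applies from $k=1$.

## 4 A Numerical Example

Consider minimizing $x_2$ subject to $x_1+x_2=1$ and $x\ge0$. Here $x^*=p^*=(1,0)$, and for $d\ne0$,

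$$
u(d)=\frac{(d_1^4,\ d_2^4)}{d_1^4+d_2^4}.
$$

The ratio $t_k=p_2^k/p_1^k$ satisfies $t_{k+1}=t_k^4$. From a strictly feasible start, $e_k=2t_k/(1+t_k)$. If $t_0<1$, it follows that $e_k/e_{k-1}^4\to1/8$. Table 1 evaluates these formulas for $x=(2/3,1/3)$.

Table 1: Errors for a problem with $n=2$, $m=1$

| $k$ | $e_k$, exact | $e_k$, rounded | $e_k/e_{k-1}^4$, rounded |
|---|---|---|---|
| 0 | $2/3$ | 6.67e-01 | |
| 1 | $2/17$ | 1.18e-01 | 0.596 |
| 2 | $2/(2^{16}+1)$ | 3.05e-05 | 0.159 |
| 3 | $2/(2^{64}+1)$ | 1.08e-19 | 0.125 |

The same matrix shows that nondegeneracy cannot be dropped. If the constraint is changed to $x_1+x_2=0$, the only vertex is $x^*=0$. Every start $x=(t,t)$ with $t\ne0$ then gives $p^k=(\frac12,\frac12)$ for all $k\ge1$.

## 5 Concluding Remarks

Near a nondegenerate vertex, identity (4) gives both the limit and the rate of the Tapia–Zhang iteration. The exponent three in [1] comes from a Taylor remainder that is bounded using the displacement in all coordinates, including the basic ones. Identity (4) shows that the basic coordinates affect only the locally bounded factors $g_j$. This is why no expansion is needed and why the exponent is four.

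## References

[1] R. A. Tapia and Y. Zhang. A cubically convergent method for locating a nearby vertex in linear programming. Technical Report CRPC-TR89018, Center for Research on Parallel Computation, Rice University, 1989.

[2] R. A. Tapia and Y. Zhang. A fast optimal basis identification technique for interior point linear programming methods. Technical Report TR89-1, Dept. of Mathematical Sciences, Rice University, 1989.

[3] Y. Ye and M. J. Todd. Containing and shrinking ellipsoids in the path-following algorithm. *Math. Programming*, 47:1–9, 1990.

[4] D. C. Hoaglin and R. E. Welsch. The hat matrix in regression and ANOVA. *The American Statistician*, 32:17–22, 1978.

[5] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. arXiv:1408.5099, 2014.

[6] J. T. Holodnak, I. C. F. Ipsen, and T. Wentworth. Conditioning of leverage scores and computation by QR decomposition. arXiv:1402.0957, 2014.
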